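# High order quantization trees for multi-dimensional optimal stopping problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bally and Pagès bound the error of their quantization tree by the sum of the quantization errors over the $n$ dates. Later work replaced this sum by an $\ell^2$ norm. We modify the tree by softening the maximum and placing a bounded number of nodes, with signed weights, in each Voronoi cell. For Markov chains with a smooth flow, Lipschitz obstacle and driver, and arbitrary grids, the $L^2$-error is then of order at most $\log n$ times the $\ell^r$ norm of the $L^{2r}$-quantization errors, for any prescribed integer $r$.

We apply this to reflected BSDEs in dimension $d$ with Lipschitz data and a driver independent of $Z$. With $N$ nodes and no ellipticity, the error is $O(N^{-1/(d+2)+\kappa})$ for every $\kappa>0$. If the coefficients and the driver are bounded, a tree with implicit layers reaches $O(N^{-1/(d+1)+\kappa})$. For a semi-convex obstacle, a smooth driver and bounded, uniformly elliptic $\mathcal C^{1,1}$ coefficients, the error at time $0$ is $O(N^{-2/(d+2)+\kappa})$. No deterministic method using $O(N)$ values of the obstacle improves these last two exponents. The weights are assumed to be computed exactly.

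*Key words:* Snell envelope, quantization, reflected backward stochastic differential equation, entropy regularization, optimal rate.

*AMS classification:* 60G40, 65C30, 65C20.

## Introduction

Let $dX_t=b(X_t)dt+\sigma(X_t)dB_t$ with $X_0=x_0\in\mathbb R^d$. The reflected backward stochastic differential equation (RBSDE) with obstacle $h$ and driver $f$ has the solution

$$Y_t=\operatorname*{esssup}_{t\le\tau\le T}\mathbb E\Big(\int_t^\tau f(s,X_s,Y_s)ds+h(\tau,X_\tau)\,\Big|\,\mathcal F_t\Big).$$

We consider the two settings of Bally and Pagès [1].

- **(Lip)** The functions $b,\sigma,f,h$ are Lipschitz continuous in all their variables.
- **(SC)** In addition, $f$ is $\mathcal C^{1,2,2}$ with bounded derivatives, and $h$ is semi-convex: for some $\lambda\ge0$ and some bounded $\delta_h$,
$$h(t,y)\ge h(t,x)+(\delta_h(t,x)|y-x)-\lambda|y-x|^2 .$$

Put $\Delta=T/n$ and $t_k=k\Delta$. Given a Markov chain $(X_k)$, its discrete Snell envelope is

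$$U_n=h_n(X_n),\qquad U_k=\max\big(h_k(X_k),\,\mathbb E_k(U_{k+1}+f_{k+1}(X_{k+1},U_{k+1}))\big).\tag{1}$$

For the RBSDE one takes $h_k=h(t_k,\cdot)$ and $f_k=\Delta f(t_k,\cdot,\cdot)$. The time discretization error is known.

**Proposition** ([1, Proposition 2], proved in [2]). *For every $p\ge1$,*

$$\max_k\|Y_{t_k}-U_k\|_p\le Cn^{-\theta}.\tag{2}$$

*Under (Lip), $\theta=1/2$ for the Euler scheme and for the sampled diffusion. Under (SC), $\theta=1$ for the sampled diffusion.*

The quantization tree of [1] projects $X_k$ onto a finite grid and runs (1) with the transition probabilities between Voronoi cells. Theorem 1 of [1] bounds the resulting error by $C\sum_k\|X_k-\widehat X_k\|_p$. For uniformly elliptic diffusions and $N$ points in all, Theorem 3 of [1] deduces the bound $C(n(n/N)^{1/d}+n^{-\theta})$.

The best published refinement we know is the quadratic bound $C(\sum_k\|X_k-\widehat X_k\|_2^2)^{1/2}$ of Pagès and Wilbertz [16], extended to BSDEs by Pagès and Sagna [15]. It turns the factor $n$ into $\sqrt n$. See also [7] for recursive quantization and [3] for first order corrections.

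For a modified tree, we reduce this factor to an arbitrarily small power of $N$. The table lists the exponents $a$ of the rates $N^{-a}$ after optimization in $n$. Ours hold up to an arbitrarily small loss.

| Setting | [1] | Quadratic bound | Theorem 2 | Theorems 3, 4 | Best possible |
|---|---|---|---|---|---|
| (Lip) | $\frac1{3d+2}$ | $\frac1{2d+2}$ | $\frac1{d+2}$ | $\frac1{d+1}$ | $\frac1{d+1}$ |
| (SC) | $\frac1{2d+1}$ | $\frac2{3d+2}$ | $\frac1{d+1}$ | $\frac2{d+2}$ | $\frac2{d+2}$ |

Theorem 2 needs no further assumption. Theorem 3 needs bounded $b,\sigma,f$ and solves a fixed point equation on each layer. Theorem 4 concerns $Y_0$ and needs bounded, uniformly elliptic $\mathcal C^{1,1}$ coefficients.

Several ingredients come from earlier work.

- The soft maximum is classical in dynamic discrete choice [17]. Kristensen, Mogensen, Moon and Schjerning [9] combine it with polynomial sieves in discounted problems, which is the idea closest to ours. Its bias for Bermudan options is studied in [8].
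- Piecewise polynomial approximation is used for American options in [6], and for one-dimensional first order obstacle problems in [5].
- The $L^2$ stability of projected dynamic programming is due to Tsitsiklis and Van Roy [19].
- Comparing a scheme with a smooth approximate solution is Krylov's strategy [10].

The key estimate here is Lemma 3(b). At temperature $\eta$, the $j$-th derivative of the soft value function is $O(\eta^{1-j})$, *uniformly in the number of dates and without any smoothing by the noise*.

Section 1 defines the tree and proves the general error bound. Section 2 applies it to RBSDEs. Section 3 contains the lower bounds.

**Notations.** We write $\mathbb E_k=\mathbb E(\cdot|\mathcal F_k)$ and $[g]_j=\sup|D^jg|$, and $\|g\|_\mu$ is the $L^2(\mu)$ norm. We always take $n\ge2$. Constants $C$ may depend on $d$, $T$, $x_0$, the fixed exponents and the constants in the assumptions. They never depend on $n$, on the grids, or on the smoothing parameters $\eta,\rho\in(0,1]$.

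## 1 Quantization of the Snell envelope of a Markov chain

### 1.1 Lipschitz chains and their regularization

Let $X_{k+1}=X_k+F(X_k,Z_{k+1})$, where the $Z_k$ are i.i.d. and independent of $X_0$. Denote the transition by $P$. We assume that $X_0$ and $F(0,Z)$ have moments of all orders and that, for every $q\ge2$,

$$|\mathbb E(F(x,Z)-F(y,Z))|\le C\Delta|x-y|,\qquad\|F(x,Z)-F(y,Z)\|_q\le C_q\sqrt\Delta\,|x-y|.\tag{3}$$

Then $[Pg]_{Lip}\le(1+C\Delta)[g]_{Lip}$. Both the Euler scheme and the sampled diffusion satisfy (3) when $b$ and $\sigma$ are Lipschitz. The data are assumed to satisfy $[h_k]_{Lip}\le C$ and $[f_k]_{Lip}\le C\Delta$.

Let $U,U'$ solve (1) with adapted obstacles $H_l,H'_l$ and adapted drivers $\Phi_l(y),\Phi'_l(y)$ that are $C\Delta$-Lipschitz in $y$. A backward induction gives the comparison inequality

$$|U_k-U'_k|\le C\,\mathbb E_k\Big(\max_l|H_l-H'_l|+\sum_l\sup_y|\Phi_l(y)-\Phi'_l(y)|\Big).\tag{4}$$

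**Definition 1.** The chain is *$\eta$-regular* if $F(\cdot,z)$ is $\mathcal C^\infty$ and the chain $X^x$ started at $x$ satisfies

$$\sup_x\big\|\max_{k\le n}|D_x^jX_k^x|\big\|_q\le C_{j,q}\,\eta^{1-j},\qquad j\ge1,\ q\ge2.$$

A $1$-regular chain is $\eta$-regular for every $\eta\le1$. If $b$ and $\sigma$ have bounded derivatives of all orders $j\ge1$, the sampled diffusion is $1$-regular [11]. So is the Euler scheme, by the computation in Proposition 1 below.

We smooth functions using finitely many of their values. Convolve $(1-|t|)_+$ with an even $\mathcal C_c^\infty$ probability density, and let $\chi$ be the tensor product of copies of the result. It is supported in a ball of some radius $R$. In any dimension, set

$$J_\rho g(x)=\sum_{i}g(\rho i)\,\chi(x/\rho-i),$$

where $i$ runs over the integer lattice. This positive operator reproduces affine functions. Hence, for affine $\ell$ and $j\ge0$,

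$$|D^j(J_\rho g-\ell)(x)|\le C\rho^{-j}\sup_{|y-x|\le R\rho}|g(y)-\ell(y)|.\tag{5}$$

In particular $|J_\rho g-g|\le C\rho[g]_{Lip}$, and $[J_\rho g]_j\le C\rho^{1-j}[g]_{Lip}$ for $j\ge1$. Moreover $|J_\rho g-g|\le C\rho^2[Dg]_{Lip}$.

**Proposition 1.** *Let $X'$ be the chain driven by $F'(\cdot,z)=J_\eta F(\cdot,z)$, with $X'_0=X_0$ and the same noise. It satisfies (3) and is $\eta$-regular. Furthermore $\|\max_k|X_k-X_k'|\|_q\le C\eta$ for all $q$.*

**Proof.** Suppose that adapted sequences $\Xi_k$ and $Q_k\ge0$ satisfy

$$|\mathbb E_k(\Xi_{k+1}-\Xi_k)|\le C\Delta(|\Xi_k|+Q_k),\qquad(\mathbb E_k|\Xi_{k+1}-\Xi_k|^q)^{1/q}\le C\sqrt\Delta\,(|\Xi_k|+Q_k).$$

The Burkholder and Minkowski inequalities bound $\|\max_{l\le k}|\Xi_l|\|_q^2$ by $C\|\Xi_0\|_q^2+C\Delta\sum_{l<k}(\|\Xi_l\|_q^2+\|Q_l\|_q^2)$. By Gronwall's lemma,

$$\big\|\max_k|\Xi_k|\big\|_q\le C\big(\|\Xi_0\|_q+\max_k\|Q_k\|_q\big).\tag{6}$$

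For $j\ge1$ we have

$$D^jF'(x,Z)=\eta^{-j}\sum_iD^j\chi(x/\eta-i)\,\big(F(\eta i,Z)-F(x,Z)\big).$$

For $j=0$ the right-hand side is $F'-F$. By (3), this expression has mean $O(\Delta\eta^{1-j})$ and $L^q$ norm $O(\sqrt\Delta\,\eta^{1-j})$. The case $j=1$ gives (3) for $F'$. The case $j=0$ gives the last claim, through (6) with $\Xi=X'-X$ and $Q=\eta$.

Now fix a unit vector $e$ and take $\Xi_k=\partial_e^jX_k'^{\,x}$. By the chain rule, (6) applies with

$$Q_k=\sum_{l=2}^j\eta^{1-l}\sum_{i_1+\dots+i_l=j}\ \prod_{a=1}^l|\partial_e^{i_a}X_k'^{\,x}|,\qquad i_a\ge1.$$

Induction on $j$ and Hölder's inequality give $\|Q_k\|_q\le C\eta^{1-j}$. Polarization concludes the proof. ◇

### 1.2 The quantization tree algorithm of order $r$

Fix an integer $r\ge1$. Let $\mu$ be a finite measure on $\mathbb R^d$ with moments of all orders. Consider a finite partition into Borel cells, each with a marked point, and write $\hat x$ for the marked point of the cell containing $x$.

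By Tchakaloff's theorem [4], each cell of positive mass carries a positive measure with at most $\binom{d+4r}{d}$ atoms that agrees with $\mu$, on that cell, on all polynomials of degree at most $4r$. Let $\nu$ be the sum of these measures. Its atoms are the *nodes*.

Let $\mathcal V$ be the space of functions that are polynomials of degree less than $r$ on each cell. The scalar products of $L^2(\mu)$ and $L^2(\nu)$ agree on $\mathcal V$. Choose an orthonormal basis $(e_\alpha)$ of $\mathcal V$ modulo null functions, and set

$$Ag=\sum_\alpha\mu(ge_\alpha)e_\alpha,\qquad A^*g=\sum_\alpha\nu(ge_\alpha)e_\alpha .$$

The operators $A:L^2(\mu)\to L^2(\nu)$ and $A^*:L^2(\nu)\to L^2(\mu)$ have norm at most $1$. They fix $\mathcal V$ and act cell by cell. We write $\bar g$ for the function equal on each cell to the $\nu$-mean of $g$ over that cell.

**Lemma 1.** (a) *If $|D^rg(x)|\le K(1+|x|)^a$ with $a\in\{0,r\}$, then*

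$$\|Ag-g\|_\nu+\|A^*g-g\|_\mu\le CK\,\big\|(1+|x|+|x-\hat x|)^a|x-\hat x|^r\big\|_\mu .$$

(b) *We have $\|\bar g\|_\mu\le\|g\|_\nu$ and $\|\bar g-g\|_{L^{2r}(\mu)}\le2[g]_{Lip}\|x-\hat x\|_{L^{2r}(\mu)}$.*

**Proof.** (a) Let $g_0\in\mathcal V$ consist of the Taylor polynomials of $g$ at the marked points. Then

$$|g-g_0|^2\le CK^2(1+|x|^2+|x-\hat x|^2)^a|x-\hat x|^{2r}.$$

On each cell the right-hand side is a polynomial of degree at most $4r$, so its $\mu$- and $\nu$-integrals coincide. It remains to write $Ag-g=A(g-g_0)+(g_0-g)$, and likewise for $A^*$.

(b) The first claim is Jensen's inequality. For the second, compare $g(x)$ and $\bar g(x)$ with $g(\hat x)$. Then use Jensen's inequality and the exactness of $\nu$ on $|x-\hat x|^{2r}$. ◇

Apply this construction to the law $\mu_k$ of $X_k$ and the Voronoi partition of a grid $\Gamma_k$. The marked points are the grid points, and $\widehat X_k$ is the Voronoi quantization of $X_k$. Define $\Pi_k=A_kPA_{k+1}^*$. Its entry between a node $y$ of date $k$ and a node $y'$ of date $k+1$ is

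$$\pi^k(y,y')=\nu_{k+1}(\{y'\})\sum_{\alpha,\beta}e^k_\alpha(y)\,e^{k+1}_\beta(y')\ \mathbb E\big[e^k_\alpha(X_k)e^{k+1}_\beta(X_{k+1})\big].$$

As in [1], the weights are expectations of functions of $(X_k,X_{k+1})$ and do not involve $h$ or $f$. For $r=1$ they act on cell means as the weights of [1]. For $r\ge2$ they may be negative.

Set

$$\tilde h_k=J_\rho h_k,\qquad\tilde f_k=J_\rho f_k,\qquad S_\eta(a,c)=\eta\log(e^{a/\eta}+e^{c/\eta}).$$

The *tree of order $r$* is the following recursion on the nodes:

$$\hat u_n=\tilde h_n,\qquad\hat u_k=S_\eta\big(\tilde h_k,\ \Pi_k(\hat u_{k+1}+\tilde f_{k+1}(\cdot,\hat u_{k+1}))\big).\tag{7}$$

Its output $\widehat U_k$ is the $\nu_k$-mean of $\hat u_k$ over the cell containing $X_k$, and is a function of $\widehat X_k$. The total number of nodes is at most $\binom{d+4r}{d}\sum_k|\Gamma_k|$. Each node uses a bounded number of values of $h$ and $f$.

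### 1.3 Convergence and rate

We compare (7) with the exact soft recursion

$$w_n=\tilde h_n,\qquad v_k=w_k+\tilde f_k(\cdot,w_k),\qquad c_k=Pv_{k+1},\qquad w_k=S_\eta(\tilde h_k,c_k).\tag{8}$$

**Lemma 2.** *If $|D^rc_k(x)|+|D^rv_k(x)|\le K(1+|x|)^a$ for all $k$, with $a\in\{0,r\}$, then*

$$\max_k\|\hat u_k-w_k\|_{\nu_k}\le CK\sum_{k=0}^n\big\|(1+|X_k|+|X_k-\widehat X_k|)^a|X_k-\widehat X_k|^r\big\|_2 .$$

**Proof.** By Jensen's inequality, $P:L^2(\mu_{k+1})\to L^2(\mu_k)$ has norm at most $1$. Hence so does $\Pi_k:L^2(\nu_{k+1})\to L^2(\nu_k)$. Since $S_\eta(a,\cdot)$ is $1$-Lipschitz,

$$\|\hat u_k-w_k\|_{\nu_k}\le(1+C\Delta)\|\hat u_{k+1}-w_{k+1}\|_{\nu_{k+1}}+\|\Pi_kv_{k+1}-c_k\|_{\nu_k}.$$

Moreover,

$$\Pi_kv_{k+1}-c_k=A_kP(A_{k+1}^*v_{k+1}-v_{k+1})+(A_kc_k-c_k).$$

Apply Lemma 1(a) and iterate. ◇

Let $\tilde u_k$ be the value functions of (1) for the data $\tilde h,\tilde f$.

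**Lemma 3.** (a) *We have $\max_k\|w_k-\tilde u_k\|_\infty\le C\eta\log n$.*

(b) *If the chain is $\eta$-regular and $\rho=\eta$, then $[w_k]_j+[c_k]_j+[v_k]_j\le C_j\eta^{1-j}$ for all $k$ and all $j\ge1$.*

*Both claims remain true if a constant in $[0,C\eta\log n]$ is added to $w_n$.*

**Proof.** (a) Put $d_k=\|w_k-\tilde u_k\|_\infty/\eta$ and $L=1+C\Delta$. The two continuation values differ by at most $\eta Ld_{k+1}$. Therefore

$$\tilde u_k-\eta Ld_{k+1}\le w_k\le\tilde u_k+\eta\log(1+e^{Ld_{k+1}}),$$

so $d_k\le\log(1+e^{Ld_{k+1}})$. Since $1+t^\gamma\le(1+t)^\gamma$ for $t\ge0$ and $\gamma\ge1$, induction yields $d_k\le L^{n-k}(d_n+\log(n-k+1))$.

(b) For fixed $n$ and $\eta$, the functions in (8) are smooth with bounded derivatives of every order $j\ge1$. Definition 1 justifies differentiation under the expectations. We prove the uniform bound by induction on $j$.

Fix $k_0$, $x$ and a unit vector $e$. Let $X_k(\tau)$, $k\ge k_0$, be the chain started at $x+\tau e$ at date $k_0$. A superscript $(i)$ denotes the $i$-th derivative in $\tau$ at $0$. Put

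$$\Lambda_k=\max_{1\le i\le j}\big(\eta^{i-1}|X_k^{(i)}|\big)^{1/i},\qquad M_k=\eta^{1-j}\,\mathbb E_k\big(\max_l\Lambda_l^j\big).$$

Then $M$ is a martingale and $\eta^{1-j}\Lambda_k^j\le M_k$. By regularity, $M_{k_0}\le C\eta^{1-j}$.

Let $\mathsf h_k,\mathsf c_k,\mathsf w_k,\mathsf v_k$ be the compositions of $\tilde h_k,c_k,w_k,v_k$ with $X_k(\tau)$. The chain rule, (5) and the induction hypothesis give

$$|\mathsf h_k^{(i)}|\le C\eta^{1-i}\Lambda_k^i\quad(1\le i\le j),\qquad|\mathsf c_k^{(i)}|+|\mathsf w_k^{(i)}|\le C\eta^{1-i}\Lambda_k^i\quad(1\le i<j).\tag{9}$$

Write $\mathsf w_k=\mathsf c_k+\eta\phi((\mathsf h_k-\mathsf c_k)/\eta)$ with $\phi(t)=\log(1+e^t)$. We have $\phi''=\phi'(1-\phi')$. Each $\phi^{(l)}$, $l\ge1$, is therefore a polynomial in $\phi'$ without constant term, and

$$|\phi^{(l)}|\le C_l\,\phi'.\tag{10}$$

Let $\vartheta_k\in(0,1)$ be the value of $\phi'$ at $(\mathsf h_k(0)-\mathsf c_k(0))/\eta$. By Faà di Bruno's formula,

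$$\mathsf w_k^{(j)}=(1-\vartheta_k)\mathsf c_k^{(j)}+\vartheta_k\mathsf h_k^{(j)}+\text{remainder}.$$

The remainder is a fixed linear combination of terms $\eta^{1-l}\phi^{(l)}\prod_{a=1}^l(\mathsf h_k-\mathsf c_k)^{(i_a)}$, with $l\ge2$ and $i_1+\dots+i_l=j$. By (9) and (10), each term is at most $C\vartheta_kM_k$ in absolute value. The common factor $\vartheta_k$ prevents these terms from accumulating over the dates:

$$|\mathsf w_k^{(j)}|\le(1-\vartheta_k)|\mathsf c_k^{(j)}|+C\vartheta_kM_k\le\max\big(|\mathsf c_k^{(j)}|,\,CM_k\big).$$

The bound $[\tilde f_k]_l\le C\Delta\eta^{1-l}$, together with (9), and the Markov property give respectively

$$|\mathsf v_k^{(j)}|\le(1+C\Delta)|\mathsf w_k^{(j)}|+C\Delta M_k,\qquad\mathsf c_k^{(j)}=\mathbb E_k\mathsf v_{k+1}^{(j)}.$$

Start from $|\mathsf w_n^{(j)}|\le CM_n$ and use that $M$ is a martingale. We obtain $|\mathsf w_k^{(j)}|\le K_kM_k$, where

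$$K_n=C,\qquad K_k=\max\big(C,(1+C\Delta)K_{k+1}+C\Delta\big).$$

These constants are bounded uniformly in $n$, and similar bounds follow for $\mathsf c_k^{(j)}$ and $\mathsf v_k^{(j)}$. Take $k=k_0$ and polarize. ◇

**Theorem 1.** *Let the chain satisfy (3) and be $\eta$-regular, with $[h_k]_{Lip}\le C$ and $[f_k]_{Lip}\le C\Delta$. Take $\rho=\eta$. For arbitrary grids, put $\epsilon_k=\|X_k-\widehat X_k\|_{2r}$. Then*

$$\max_k\|U_k-\widehat U_k\|_2\le C\Big(\eta\log n+\eta^{1-r}\sum_{k=0}^n\epsilon_k^r\Big).$$

*In particular, suppose that the chain is $1$-regular and that $0<\sum_k\epsilon_k^r\le1$. The choice $\eta=(\sum_k\epsilon_k^r)^{1/r}$ gives*

$$\max_k\|U_k-\widehat U_k\|_2\le C\log n\,\Big(\sum_{k=0}^n\|X_k-\widehat X_k\|_{2r}^r\Big)^{1/r}.$$

**Proof.** By (4), (5) and Lemma 3(a), $|U_k-w_k(X_k)|\le C\eta\log n$. Lemmas 1(b), 2 and 3(b) then give

$$\|U_k-\bar w_k(X_k)\|_{2r}\le C(\eta\log n+\epsilon_k),\qquad\|\bar w_k(X_k)-\widehat U_k\|_2\le C\eta^{1-r}\sum_l\epsilon_l^r.\tag{11}$$

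Finally, $\epsilon_k\le\eta+\eta^{1-r}\epsilon_k^r$. ◇

**Remark.** The original recursion satisfies no such bound with $r>2$. Let $X_k\equiv X_0$ be uniform on $[-1,1]$, and let $n\varepsilon\le1/2$. Alternate the grids $\varepsilon\mathbb Z$ and $\varepsilon(\mathbb Z+\frac12)$, restricted to $[-1,1]$. From a point of $[-\frac12,\frac12]$, the weights of [1] are those of a symmetric walk with steps $\pm\varepsilon/2$.

Take $f=0$ and $h_k(x)=h(x)=\ell\cos(x/\ell)$ with $\ell=\varepsilon\sqrt n$, so that $U_0=h(X_0)$. Stopping at date $n$ shows that the tree returns at least $\cos^n(\frac1{2\sqrt n})\,h(x)$. This is at least $e^{-1/8}h(x)$ wherever $h(x)<0$. For large $n$ the $L^2$-error is thus at least a positive multiple of $\varepsilon\sqrt n$. On the same grids, Theorem 1 gives $C\varepsilon n^{1/r}\log n$.

## 2 Applications to RBSDEs

We use Pierce's lemma ([13], see also [7, Theorem 1.1(b)]): an $L^q$-optimal grid with $M$ points satisfies

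$$\|X-\widehat X\|_q\le C_{d,q}\|X\|_{q+1}M^{-1/d}.\tag{12}$$

### 2.1 Lipschitz coefficients without ellipticity

Let $X'$ be the regularization, in the sense of Proposition 1, of the Euler scheme under (Lip), or of the sampled diffusion under (SC). In the first case it is simply the Euler scheme with coefficients $J_\eta b$ and $J_\eta\sigma$. If $b$ and $\sigma$ have bounded derivatives of all orders $j\ge1$, this regularization can be omitted.

**Theorem 2.** *Assume (Lip) with $\theta=1/2$, or (SC) with $\theta=1$. Let $p\ge2$, $\kappa>0$ and $r\ge\max(p,2p/\kappa)$. Suppose that $\eta=\rho=(nM)^{\kappa/2}M^{-1/d}\le1$. Build the tree (7) on $L^{2r}$-optimal $M$-point grids for $X'$, and truncate its output to $[-M,M]$. It has at most $CnM$ nodes, and*

$$\max_k\|Y_{t_k}-\widehat U_k\|_p\le C\big((nM)^\kappa M^{-1/d}+n^{-\theta}\big).$$

*With $M=\lceil n^{\theta d}\rceil$ and small $\kappa$, the error for $N$ nodes is $O(N^{-1/(d+2)+\kappa})$ under (Lip) and $O(N^{-1/(d+1)+\kappa})$ under (SC).*

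**Proof.** Let $U'$ be the Snell envelope for $X'$. By (2), (4) and Proposition 1,

$$\|Y_{t_k}-U_k'\|_p\le C(n^{-\theta}+\eta).$$

All moments of $X_k'$ and $U_k'$ are bounded uniformly in $n$ and $k$. So (12) gives $\epsilon_k\le CM^{-1/d}$.

Let $\mathsf t$ denote the truncation, and let $\widehat U_k^0$ be the output before truncation. First,

$$\|U'_k-\mathsf t(U'_k)\|_p\le\|U_k'\|_{2p}^2/M\le C/M.$$

Next, the first bound in (11) gives

$$\|\mathsf t(U_k')-\mathsf t(\bar w_k(X'_k))\|_p\le C\eta\log n.$$

Finally, the second bound in (11) and interpolation between $L^2$ and $L^\infty$ give

$$\|\mathsf t(\bar w_k(X'_k))-\mathsf t(\widehat U^0_k)\|_p\le2M\big(Cn(nM)^{-\kappa r/2}\big)^{2/p}\le C/M .$$

Add these bounds and use $\log n\le C(nM)^{\kappa/2}$. ◇

### 2.2 Implicit layers and the exponent $1/(d+1)$

Under (Lip), Theorem 2 uses about $\eta^{-2}$ layers for an accuracy $\eta$. We now treat time as a state variable. Lemma 3(b) then gives smoothness in time too, so that about $\eta^{-1}$ layers suffice. A change of clock removes the singularity at maturity.

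Assume (Lip) with $b,\sigma,f$ bounded. For $s\in\mathbb R$ put

$$\zeta(s)=\sqrt{3T}\,(1-s_+)_+,\qquad\varphi(s)=\int_0^{s_+}\zeta(t)^2dt,$$

so that $\varphi(s)=T$ for $s\ge1$. On $\mathbb R^{d+1}$ define

$$\mathbf b=(1,\zeta(s)^2b(x)),\qquad\boldsymbol\sigma=(0,\zeta(s)\sigma(x)),$$

$$\mathbf f=\zeta(s)^2f(\varphi(s),x,y),\qquad\mathbf h=h(\varphi(s),x)-(s-1)_+ .$$

These data are autonomous and Lipschitz. Consider their RBSDE on $[0,2]$, driven by the time-changed Brownian motion, extended independently after $s=1$. Its forward process is $(s,X_{\varphi(s)})$. Its solution is $Y_{\varphi(s)}$ for $s\le1$, and $h(T,X_T)-(s-1)$ afterwards.

Let $0<\kappa<1$, let $m$ be a large even integer, and set

$$n=m^2,\qquad\Delta=2/n,\qquad s_k=k\Delta,\qquad\eta=\rho=m^{\kappa/2-1}.$$

Let $\mathbf X_k$ be the regularized Euler scheme of this problem, with transition $P$. Its first coordinate is $s_k$. Put

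$$\tilde h=J_\eta\mathbf h,\qquad\tilde f=\Delta J_\eta\mathbf f,\qquad g^*=\tilde h-\eta\log(1-e^{-\Delta/\eta}).$$

Fix a constant $\gamma\ge1$ such that $[\tilde f]_{Lip}\le\gamma\Delta$, and let

$$\mu=\sum_{k=0}^{n-1}(1+\gamma\Delta)^{4k}\,\mathrm{Law}(\mathbf X_k).$$

Divide $[0,2)$ into $m$ equal intervals, which define the *layers*. For each layer, choose an $L^{2r}$-optimal grid of $m^d$ points for the normalized spatial marginal of $\mu$ on that layer. A cell is the product of the interval and a Voronoi cell. Its marked point consists of the left endpoint and the grid point. The construction of Section 1.2, in dimension $d+1$, gives $\nu$, $A$ and $A^*$.

Let $P^\circ g$ equal $Pg$ outside the last layer and $0$ on it, and put $\Pi=AP^\circ A^*$. The scheme on the nodes is

$$\hat u=g^*\ \text{ on the last layer},\qquad\hat u=S_\eta\big(\tilde h,\Pi(\hat u+\tilde f(\cdot,\hat u))\big)\ \text{ elsewhere}.\tag{13}$$

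The equations of a layer involve only that layer and the next, so they can be solved backward. Let $\widehat U_k$ be the $\nu$-mean of $\hat u$ over the cell containing $\mathbf X_k$, truncated to $[-m,m]$.

**Theorem 3.** *Assume (Lip) with $b,\sigma,f$ bounded. Let $p\ge2$ and $0<\kappa<1$, and let $r$ be large enough in terms of $p$ and $\kappa$. For large even $m$, (13) is the fixed point equation of a strict contraction. It has at most $Cm^{d+1}$ nodes, and*

$$\max_{k\le n/2}\|Y_{\varphi(s_k)}-\widehat U_k\|_p\le Cm^{-1+\kappa}.$$

*The error for $N$ nodes is therefore $O(N^{-1/(d+1)+\kappa})$.*

The dates $\varphi(s_k)$, $k\le n/2$, form a partition of $[0,T]$ with mesh $O(m^{-2})$.

**Proof.** *Step 1: a smooth stationary solution.* Let

$$\mathcal Tg=S_\eta\big(\tilde h,P(g+\tilde f(\cdot,g))\big).$$

Take $m$ so large that $R\eta\le1/2$. On $\{s\ge3/2\}$ the spatial coordinate is frozen, $\tilde f=0$, and $\tilde h(s+\Delta,x)=\tilde h(s,x)-\Delta$. Substitution shows that $\mathcal Tg^*=g^*$ on this set. Consequently $\mathcal T^lg^*(s,\cdot)$ does not depend on $l$ once $s+l\Delta\ge3/2$.

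The functions $w_k=\mathcal T^{n-k}g^*$ solve (8) with the terminal value shifted by a constant. This constant lies in $[0,\eta\log(1+\eta/\Delta)]$, so Lemma 3 applies. Write $w,v,c$ for $w_0,v_0,c_0$. The preceding observation gives three facts:

- on $\{s\ge0\}$ we have $c=Pv$ and $w=S_\eta(\tilde h,c)$;
- on the last layer, $w=g^*$;
- $w(\mathbf X_k)=w_k(\mathbf X_k)$ for every $k$.

Lemma 3(b) gives $[w]_1\le C$ and $[c]_r+[v]_r\le C\eta^{1-r}$. By (2), (4), Proposition 1 and Lemma 3(a), for every $q$,

$$\|Y_{\varphi(s_k)}-w(\mathbf X_k)\|_q\le C\eta\log m,\qquad k\le n/2.\tag{14}$$

*Step 2: stability.* By Jensen's inequality,

$$\|P^\circ g\|_\mu^2\le\sum_{k\le n-2}(1+\gamma\Delta)^{4k}\,\mathbb E|g(\mathbf X_{k+1})|^2\le(1+\gamma\Delta)^{-4}\|g\|_\mu^2 .$$

The right-hand side of (13) is therefore a contraction of $L^2(\nu)$ with ratio at most $(1+\gamma\Delta)^{-1}$.

The mass of $\mu$ is $O(n)$, and the moments of $\mathbf X_k$ are bounded. Hence (12) gives

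$$\int|z-\hat z|^{2r}\mu(dz)\le Cn\,m^{-2r}.$$

Outside the last layer, $\Pi v-c=AP^\circ(A^*v-v)+(Ac-c)$, because $A$ acts cell by cell. By Lemma 1(a), $w$ satisfies (13) up to a residual of $L^2(\nu)$ norm at most $C\eta^{1-r}\sqrt n\,m^{-r}$. Thus

$$\|\hat u-w\|_\nu\le Cn^{3/2}\eta^{1-r}m^{-r}\le Cm^{3-\kappa r/2}.$$

*Step 3: conclusion.* We have $\mathrm{Law}(\mathbf X_k)\le\mu$. By Lemma 1(b), the output before truncation is within $Cm^{3-\kappa r/2}$ of $\bar w(\mathbf X_k)$ in $L^2$, and

$$\|\bar w(\mathbf X_k)-w(\mathbf X_k)\|_{2r}\le Cm^{1/r-1}.$$

Combine these bounds with (14), and truncate and interpolate as in Theorem 2. The $L^p$-error is at most

$$C\big(\eta\log m+m^{1/r-1}+m^{1+(6-\kappa r)/p}\big)$$

as soon as $2r\ge p$. For large $r$ this is $O(m^{-1+\kappa})$. ◇

### 2.3 Semi-convex obstacles and the exponent $2/(d+2)$

We return to the explicit tree (7). Under ellipticity, the temperature can be lowered to $\Delta$ while the soft value function stays smooth at a scale close to $\sqrt\Delta$.

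**Theorem 4.** *Assume (SC). Suppose that $b,\sigma$ are bounded with Lipschitz first derivatives, and that $\sigma\sigma^*\ge\varepsilon_0I_d$ with $\varepsilon_0>0$. Let $0<\alpha<1$ and $r\ge2/\alpha$. Take as chain the sampled diffusion with coefficients $J_{\sqrt\Delta}b$ and $J_{\sqrt\Delta}\sigma$. Use $L^{4r}$-optimal grids with $M=\lceil n^{d(1/2+2\alpha)}\rceil$ points. Put $\eta=\Delta$ and $\rho=\rho_0\sqrt\Delta$, where $\rho_0>0$ is a sufficiently small constant depending on $b,\sigma,T$. Then, for large $n$,*

$$|Y_0-\widehat U_0|\le C\,\frac{\log n}{n}.$$

*Since $\alpha$ is arbitrary, the error for $N$ nodes is $O(N^{-2/(d+2)+\kappa})$ for any prescribed $\kappa>0$.*

**Proof.** Smoothing changes $b$ and $\sigma$ by $O(\Delta)$, and hence the paths by $O(\Delta)$ in $L^1$. Let $u_k$ be the value functions of (1) for the new diffusion, which we still call $X$. By (2) and (4), $|Y_0-u_0(x_0)|\le C\Delta$.

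The rescaled process $\Delta^{-1/2}X_{\Delta t}$ has coefficients that are bounded, elliptic and have bounded derivatives of all orders, uniformly for large $n$. We apply to it, on the time interval $[0,1]$, the Gaussian lower bound [18], Malliavin's integration by parts formula [12] and the flow estimates [11]. Scaling back gives the following facts.

- **(E1)** The one-step density satisfies $p_\Delta(x,y)\ge C^{-1}\Delta^{-d/2}$ for $|x-y|\le2\sqrt\Delta$.
- **(E2)** For $q>1$, $j\ge0$ and smooth $G$ of polynomial growth, $|D^jPG(x)|\le C\Delta^{-j/2}(P|G|^q(x))^{1/q}$.
- **(E3)** For affine $\ell$ and $j\ge0$, $|D^j(P\ell-\ell)|\le C[\ell]_1\Delta^{1-j/2}$. Also $\|X_\Delta^x-x\|_q\le C\sqrt\Delta$.

The first bound in (E3) uses $\mathbb EX^x_\Delta-x=\int_0^\Delta\mathbb E\,(J_{\sqrt\Delta}b)(X_t^x)\,dt$.

The functions $w_k$ and $v_k$ are uniformly Lipschitz, because $[w_k]_1\le\max([\tilde h_k]_1,[c_k]_1)$. By (4) and Lemma 3(a), $|u_k(x)|+|w_k(x)|\le C(1+|x|)$.

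*Step 1: the smoothed obstacle.* Fix $k$ and $x$, and define

$$\ell(y)=h_k(x)+(\delta_h(t_k,x)|y-x),\qquad\psi(y)=h_k(y)-\ell(y)+\lambda|y-x|^2 .$$

The function $\psi$ is convex and nonnegative, and $\psi(x)=0$. A convex function is at most its mean over any ball centred at the given point. So (E1) gives $\sup_{B(x,\sqrt\Delta)}\psi\le CP\psi(x)$. By convexity again, for small $\rho_0$,

$$\sup_{B(x,R\rho)}\psi\le R\rho_0\sup_{B(x,\sqrt\Delta)}\psi\le\tfrac12P\psi(x).$$

Using the positivity of $J_\rho$ and (5), we obtain

$$-C\Delta\le\tilde h_k(x)-h_k(x)\le\tfrac12P\psi(x),\qquad|D^j(\tilde h_k-\ell)(x)|\le C\Delta^{-j/2}(P\psi(x)+\Delta).\tag{15}$$

By (E3), $P\psi(x)=Ph_k(x)-h_k(x)+O(\Delta)$.

*Step 2: the bias.* For $k<n$ we have $h_k\le u_k$ and

$$Ph_k\le Pu_{k+1}+C\Delta\le u_k+C\Delta(1+|x|).$$

By (15), it follows that $h_k-C\Delta\le\tilde h_k\le u_k+C\Delta(1+|x|)$. The obstacle $h'_k=\max(h_k,\min(\tilde h_k,u_k))$ lies between $h_k$ and $u_k$, so it has the same value functions as $h_k$. It also satisfies $|h'_k-\tilde h_k|\le C\Delta(1+|x|)$.

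At maturity, (15) gives $|\tilde h_n-h_n|\le Ph_n-h_n+C\Delta$. Hence

$$\mathbb E|\tilde h_n-h_n|(X_T)\le\mathbb Eh_n(X_{T+\Delta})-\mathbb Eh_n(X_T)+C\Delta\le C\Delta .$$

For the last inequality, note that $t\mapsto X_{(1+1/n)t}$ solves an equation whose coefficients differ from those of $X$ by $O(\Delta)$. The two solutions can thus be coupled within $O(\Delta)$ in $L^1$.

Finally, $|\tilde f_k-f_k|\le C\Delta^2$ by (SC). So (4) and Lemma 3(a) yield

$$|u_0(x_0)-w_0(x_0)|\le C\Delta\log n.\tag{16}$$

*Step 3: smoothness.* Put $K(x)=(1+|x|)n^{1/2+\alpha}$. We claim that

$$|D^jw_k(x)|\le C\sqrt\Delta\,K(x)^j,\qquad1\le j\le r.\tag{17}$$

By (5), and by (E2) applied to $v_{k+1}-v_{k+1}(x)$,

$$[\tilde h_k]_j+[c_k]_j\le C\Delta^{(1-j)/2}.$$

This proves (17) for $k=n$. For $k<n$, write $w_k=c_k+\Delta\phi(-g)$ with $g=(c_k-\tilde h_k)/\Delta$. It suffices to prove that $|D^j[\phi(-g)](x)|\le CK(x)^j$.

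Suppose first that $g(x)\ge r\log n$. By (10), every derivative of $\phi$ at $-g(x)$ is $O(n^{-r})$. Since $[g]_i\le Cn^i$, we get $|D^j[\phi(-g)](x)|\le C$.

Suppose now that $g(x)<r\log n$. We have $w_{k+1}\ge\tilde h_{k+1}\ge h_k-C_0\Delta$ for some constant $C_0$. With $\ell$ and $\psi$ as in Step 1,

$$G(y):=w_{k+1}(y)-\ell(y)+\lambda|y-x|^2+C_0\Delta\ \ge\ \psi(y)\ge0 .$$

Write $v_{k+1}=\ell+G+\Theta$. By (E3) and the growth of $\tilde f$, $(P\Theta^2(x))^{1/2}\le C\Delta(1+|x|)$. Moreover,

$$c_k-\ell=(P\ell-\ell)+PG+P\Theta.\tag{18}$$

From (15), (18) and $P\psi\le PG$ we deduce

$$\Delta g(x)\ge\tfrac12PG(x)-C\Delta(1+|x|).$$

Therefore

$$P\psi(x)\le PG(x)\le C(1+|x|)\Delta^{1-\alpha/2}.$$

Since $w_{k+1}-\ell$ is uniformly Lipschitz, $(PG^2(x))^{1/2}\le PG(x)+C\sqrt\Delta$. Let $1/q=1-\alpha/2$. Hölder's inequality gives

$$(PG^q(x))^{1/q}\le(PG(x))^{1-\alpha}(PG^2(x))^{\alpha/2}\le C(1+|x|)\Delta^{1-\alpha}.$$

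Apply (E2) and (E3) to (18), and use (15). This yields, for $1\le j\le r$,

$$|D^jg(x)|\le C(1+|x|)\Delta^{-\alpha-j/2}\le CK(x)^j .$$

The derivatives of $\phi$ are bounded, so (17) follows from the chain rule.

*Step 4: conclusion.* We have $[\tilde f_k]_l\le C\Delta^{-l/2}$. Hence (17) and the chain rule give

$$|D^rv_k(x)|+|D^rc_k(x)|\le CK(x)^r.$$

Here $\nu_0=\delta_{x_0}$. Lemma 2 with $a=r$, the Cauchy–Schwarz inequality and (12) show that

$$|\widehat U_0-w_0(x_0)|\le Cn\,\big(n^{1/2+\alpha}M^{-1/d}\big)^r\le Cn^{1-\alpha r}\le C/n .$$

Together with (16), this proves the bound. The tree has at most $Cn^{1+d/2+2\alpha d}$ nodes. ◇

## 3 Optimality of the exponents

A tree with $N$ nodes, as constructed above, reads at most $CN$ values of $h$. The classical bump construction of information-based complexity [14] therefore limits its accuracy.

**Proposition 2.** *Let $X$ be a standard Brownian motion in $\mathbb R^d$ and let $f=0$. Consider a deterministic method that approximates $Y_0$ from at most $N$ values of $h$, possibly chosen adaptively. There is a constant $c=c(d,T)>0$ with the following properties.*

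(a) *The worst error over $1$-Lipschitz obstacles is at least $cN^{-1/(d+1)}$.*

(b) *The worst error over $1$-Lipschitz obstacles with $|D_x^2h|\le1$ is at least $cN^{-2/(d+2)}$.*

**Proof.** Take $\beta=1$ in (a) and $\beta=2$ in (b). Let $m$ be the least integer such that $m^{d+\beta}\ge2N$. Divide $[T/2,T]\times[0,1]^d$ into equal boxes, using $m^\beta$ intervals in time and $m$ in each space direction.

Run the method on $h=0$. At least half of the boxes contain no queried point in their interior. Put in each of them a rescaled copy of a fixed nonnegative smooth bump, with height $c_0m^{-\beta}$. For small $c_0$, the sum $h^*$ of these bumps belongs to the required class, and the method cannot distinguish it from $0$.

The Gaussian density is bounded below on $[T/2,T]\times[0,1]^d$. Hence the value for $h^*$ is at least

$$\frac2T\int_{T/2}^T\mathbb Eh^*(t,X_t)\,dt\ge c_1m^{-\beta}.$$

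The value for $h=0$ is $0$, so the error is at least $c_1m^{-\beta}/2$ for one of the two obstacles. ◇

These examples satisfy the assumptions of Theorems 3 and 4 respectively. The exponents in those two theorems are therefore optimal.

**Provisional remarks.**

- The gain is asymptotic. The constants and the number of nodes per cell grow with $r$ and $d$.
- As in Theorems 1 and 3 of [1], the statistical error in estimating the weights is not included, and the results under (SC) use exact transitions of a diffusion.
- Theorem 3 reduces the number of nodes and weights. We do not claim that solving (13) takes fewer operations than the explicit tree of Theorem 2.
- We do not know whether the exponent $2/(d+2)$ can be reached under (SC) without ellipticity.
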